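# Counting zero generalized singular values from one singular value expansion: query lower bounds and an optimal trace estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** H. Li showed that the generalized singular value decomposition (GSVD) of $\{A,L\}$ consists of the singular value expansions of two operators $\mathcal A$ and $\mathcal L$, defined on a space weighted by $M=A^\top A+L^\top L$. Since $\mathcal A^*\mathcal A+\mathcal L^*\mathcal L=I$, one may hope to compute with $\mathcal A$ alone. We determine what this costs for estimating $\operatorname{tr}(\mathcal L^*\mathcal L)$.

Suppose that the nonzero eigenvalues of $M$ lie in $[\kappa^{-1},\kappa]$, and allow adaptive randomized algorithms exact products with $A$, $A^\top$, $M$ and $M^\dagger$. For $0<\lambda\le\kappa$, an error of at most $\lambda\|\mathcal L^*\mathcal L\|_{\rm HS}$ with probability $2/3$ takes
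$$\Theta\big(\sqrt\kappa\,\max\{\lambda^{-2},\lambda^{-1/2}\}\big)$$
products, in the worst case over pairs of all dimensions. If products with $L^\top$ are allowed, $O(1+\lambda^{-2})$ suffice. The lower bound already holds when every generalized singular value is $0$ or $\infty$, in which case the trace counts the zero ones. For such pairs, estimating the count within a factor of two takes between $\Omega(\kappa^{2/7})$ and $O(\kappa^{2/5})$ products.

## 1 Introduction

The GSVD, due to Van Loan [13] and to Paige and Saunders [11], diagonalizes two matrices $A\in\mathbb R^{m\times n}$ and $L\in\mathbb R^{p\times n}$ with a common right factor. Let $M=A^\top A+L^\top L$ have rank $r$. The decomposition supplies numbers $1\ge c_1\ge\dots\ge c_r\ge0$ and $s_i=(1-c_i^2)^{1/2}$, whose ratios $c_i/s_i$ are the generalized singular values. We write $q_1$, $q_2$ and $q_3$ for the numbers of infinite, finite positive and zero generalized singular values.

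Li [10] equipped the range $\mathcal R(M)$ with the inner product $v^\top Mv'$ and considered the operators $\mathcal A:v\mapsto Av$ and $\mathcal L:v\mapsto Lv$ into Euclidean spaces. He proved that their singular value expansions (SVEs) form the nontrivial part of the GSVD, and in particular that $q_3=\dim\ker\mathcal A$. His generalized Golub–Kahan bidiagonalization (gGKB) of $\mathcal A$ uses products with $A$, $A^\top$, $M$ and $M^\dagger$. It does not reach the components with $c_i=0$, and the components of $L$ are obtained from a second run, on $\mathcal L$. He concluded by proposing that other Krylov methods for the SVD be carried over to the weighted setting.

Can the second operator be dispensed with? The four products above already give $L^\top Lv=Mv-A^\top Av$, so they determine every $s_i$. The usual argument for retaining a factor in place of its cross product concerns rounding errors; see [8] for a discussion of GSVD formulations. We ask whether the factor also matters in exact arithmetic.

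We study this question for trace estimation. The estimator of Girard [7] and Hutchinson [9] is a standard tool for counting eigenvalues [5]. To symmetrize a definite pencil without factorizing it, Xi, Li and Saad [16] approximate the inverse square root of the weight matrix by a polynomial. Druskin and Knizhnerman [6] showed that, when both products and solves are available, square roots can be approximated at a rate governed by the fourth root of the condition number. These results do not say whether an estimator has to pay for a square root.

Lower bounds for adaptive trace estimation in terms of the accuracy were proved by Woodruff, Zhang and Zhang [15]. The closest bounds involving a condition number are those of Chewi et al. [3] and of Dereziński, Epperly and Meyer [4] for the trace of an inverse. They allow products only, and their problem becomes easy once solves are allowed. We know of no earlier lower bound for eigenvalue counts of a definite pencil that grows polynomially with the condition number when exact solves are available.

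In this paper we find the worst-case cost of estimating $\sum_i s_i^2$ from the four products, up to absolute constants. Let the nonzero eigenvalues of $M$ lie in $[\kappa^{-1},\kappa]$. To match the accuracy of $K$ Girard–Hutchinson samples, each of which costs one product with $L^\top$ and one solve, an algorithm without $L^\top$ needs $\Theta(K\sqrt\kappa)$ products. Thus the overhead can be neither avoided nor shared between samples. If the error may exceed that of one sample by a factor $\lambda\in[1,\kappa]$, the cost falls to $\Theta(\sqrt{\kappa/\lambda})$.

The upper bound comes from an exactly unbiased estimator. The lower bound combines a sign symmetry of $1\times2$ matrix pairs with an inequality for matrix polynomials whose minors have bounded degree.

Section 2 reviews the SVE and states the results. Section 3 gives the estimator. Section 4 develops the tools for the lower bounds, which are proved in Section 5. Section 6 lists the remaining questions.

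## 2 GSVD, SVE and stochastic trace estimation

By [10, Theorems 3.2 and 3.3], $\mathcal R(M)$ has an $M$-orthonormal basis $x_1,\dots,x_r$ with
$$A^\top Ax_i=c_i^2Mx_i,\qquad L^\top Lx_i=s_i^2Mx_i.$$
Put $H=M^{1/2}$ and $G=H^\dagger L^\top LH^\dagger$. The symmetric matrix $G$ has the eigenvalues $s_i^2$ on $\mathcal R(M)$ and vanishes on the null space of $M$. Define
$$\tau=\operatorname{tr}(\mathcal L^*\mathcal L)=\sum_{i=1}^r s_i^2=\operatorname{tr}G,\qquad \varphi=\|\mathcal L^*\mathcal L\|_{\rm HS}=\Big(\sum_{i=1}^r s_i^4\Big)^{1/2}=\|G\|_F.$$
If $q_2=0$, then $\tau=q_3$ and $\varphi=\sqrt{q_3}$. A pair is *regular* if $r=n$.

For a real square matrix $W$ and a standard Gaussian vector $g$,
$$\mathbb E\,g^\top Wg=\operatorname{tr}W,\qquad \operatorname{Var}(g^\top Wg)\le2\|W\|_F^2.\tag{2.1}$$
The symmetric matrix $LM^\dagger L^\top$ has the same nonzero eigenvalues as $G$. By Chebyshev's inequality, the mean of $\lceil6/\lambda^2\rceil$ independent samples of $(L^\top g)^\top M^\dagger(L^\top g)$ is within $\lambda\varphi$ of $\tau$ with probability at least $2/3$. This cost does not depend on the conditioning of $M$.

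We now withdraw the factor $L$. A *query* returns one of
$$Av,\qquad A^\top u,\qquad Mv,\qquad M^\dagger v\tag{2.2}$$
for a vector chosen by the algorithm. Algorithms may be adaptive and randomized. They know the dimensions and the parameters below, and all their other work is exact and free.

For $\kappa\ge1$, let $\mathcal C_\kappa$ be the class of pairs for which the nonzero eigenvalues of $M$ lie in $[\kappa^{-1},\kappa]$. Up to a common scaling of $A$ and $L$, this says that $(A^\top,L^\top)^\top$ has condition number at most $\kappa$.

Let $Q(\kappa,\lambda)$ be the least $N$ with the following property. For all $m,n,p$, there is an algorithm that makes at most $N$ queries and, on every pair of these dimensions in $\mathcal C_\kappa$, returns $\hat\tau$ with
$$\mathbb P\big(|\hat\tau-\tau|\le\lambda\varphi\big)\ge2/3.\tag{2.3}$$

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge1$ and $0<\lambda\le\kappa$,*
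$$c\sqrt\kappa\,\max\{\lambda^{-2},\lambda^{-1/2}\}\ \le\ Q(\kappa,\lambda)\ \le\ C\sqrt\kappa\,\max\{\lambda^{-2},\lambda^{-1/2}\}.$$
*The lower bound holds even if (2.3) is required only for regular pairs with $q_2=0$.*

A polynomial cost remains even if only the order of magnitude of $q_3$ is wanted. Define $Q_{\rm rel}(\kappa)$ in the same way as $Q$, for the pairs in $\mathcal C_\kappa$ with $q_2=0$, with the event in (2.3) replaced by $q_3/2\le\hat\tau\le2q_3$. With $L^\top$ available, $24$ samples solve this problem.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that, for all $\kappa\ge1$,*
$$c\,\kappa^{2/7}\le Q_{\rm rel}(\kappa)\le C\,\kappa^{2/5}.$$
*The lower bound holds even for regular pairs.*

We make no attempt to optimize the constants.

## 3 Estimating the trace without the second factor

The matrix $M^\dagger L^\top L$ has trace $\tau$, but its Frobenius norm can be of order $\kappa\varphi$. We replace it by a matrix with exactly the same trace and a smaller norm. The degree of a Laurent polynomial means the largest absolute value of its exponents.

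**Lemma 3.1.** *Let $d\ge1$ be odd and $\theta=\sqrt\kappa/(2d)$. There are odd real Laurent polynomials $a_1,b_1,a_2,b_2$ of degree at most $3d-2$ such that*
$$a_1b_1+a_2b_2\equiv1,\qquad \|a_1\|_\infty\|b_1\|_\infty+\|a_2\|_\infty\|b_2\|_\infty\le2(1+\theta)^2,$$
*where the norms are taken over $[\kappa^{-1/2},\kappa^{1/2}]$.*

**Proof.** Write $u=x-x^{-1}$, $w=x+x^{-1}$ and $z=w^2=u^2+4$. Let $a_2(x)=T_d(u/\sqrt\kappa)$, where $T_d$ is the Chebyshev polynomial. On the given interval $|u|\le\sqrt\kappa$. Since $d$ is odd,
$$|a_2|\le\min\{1,\ d|u|/\sqrt\kappa\}\le\min\{1,\ dw/\sqrt\kappa\}.\tag{3.1}$$
Moreover, $a_2^2=\rho(z)$ for a polynomial $\rho$ of degree $d$ with all its roots in $[4,4+\kappa]$. For $y\ge0$,
$$-\rho(-y)=\sinh^2\!\Big(d\operatorname{arsinh}\sqrt{(4+y)/\kappa}\Big)\ge d^2(4+y)/\kappa.\tag{3.2}$$

For $z>0$ define
$$f(z)=\frac1\pi\int_0^\infty\frac{1-\rho(z)/\rho(-y)}{z+y}\,\frac{dy}{\sqrt y},\qquad \eta(z)=\frac{\sqrt z}\pi\int_0^\infty\frac{1}{(z+y)\,|\rho(-y)|}\,\frac{dy}{\sqrt y}.$$
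The first integrand is a polynomial in $z$ of degree $d-1$, so $f$ is a polynomial of degree at most $d-1$. The identity $\int_0^\infty(z+y)^{-1}y^{-1/2}dy=\pi/\sqrt z$, together with (3.2) and partial fractions, gives
$$\sqrt z\,f=1+\rho\eta,\qquad 0\le\eta(z)\le\frac{\kappa}{2d^2(\sqrt z+2)}.\tag{3.3}$$
Hence $R:=(1-zf^2)/\rho=-\eta(2+\rho\eta)$. This rational function is bounded near every root of $\rho$, so it is a polynomial of degree at most $d-1$.

Take $a_1=b_1=wf(z)$ and $b_2=a_2R(z)$. These are odd in $x$ and satisfy the degree bound, and $a_1b_1+a_2b_2=zf^2+\rho R=1$. By (3.1) and (3.3), $|a_2|\eta\le\theta$ on the interval. Therefore $|a_1|\le1+\theta$, $|a_2|\le1$ and $|b_2|\le\theta(2+\theta)\le(1+\theta)^2$. $\square$

**Proof of the upper bounds in Theorems 2.1 and 2.2.** By oddness, $a_i(x)=x\alpha_i(x^2)$ and $b_i(x)=x\beta_i(x^2)$ for Laurent polynomials $\alpha_i,\beta_i$. Interpreting negative powers by pseudoinverses, set
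$$W=\sum_{i=1}^2\alpha_i(M)\,(M-A^\top A)\,\beta_i(M)=\sum_{i=1}^2a_i(H)\,G\,b_i(H).$$
Lemma 3.1 gives $\operatorname{tr}W=\operatorname{tr}G=\tau$ and $\|W\|_F\le2(1+\theta)^2\varphi$. Each of the four Laurent polynomials in $M$ can be applied with at most $3d$ queries. One sample of $g^\top Wg$ therefore costs at most $12d+6$ queries.

Let $\Lambda=\max\{1,\lambda\}$, and let $d$ be the least odd integer with $d\ge\sqrt{\kappa/\Lambda}$. Then $d\le3\sqrt{\kappa/\Lambda}$ and $1+\theta\le\frac32\sqrt\Lambda$. By (2.1), one sample has variance at most $41\Lambda^2\varphi^2$. The mean of $\lceil123\Lambda^2/\lambda^2\rceil$ samples thus satisfies (2.3), at the cost stated in Theorem 2.1.

For Theorem 2.2, note that $L^\top L$ has rank $q_3$ when $q_2=0$. Apply it to $k=\lceil\kappa^{2/5}\rceil$ Gaussian vectors, using $3k$ queries. The results almost surely have rank $\min\{k,q_3\}$. If this rank is less than $k$, return it. Otherwise use the estimator above with $\lambda=\kappa^{1/5}/2\le\sqrt{q_3}/2$. With probability at least $2/3$ its error is at most $q_3/2$, and it costs $O(\kappa^{2/5})$ queries. $\square$

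## 4 From adaptive algorithms to matrix polynomials

### 4.1 Reduction to inner products

For a pair $\{A,L\}$, consider on $\mathbb R^n\oplus\mathbb R^m$ the four *letters*
$$\begin{pmatrix}0&0\\A&0\end{pmatrix},\quad\begin{pmatrix}0&A^\top\\0&0\end{pmatrix},\quad\begin{pmatrix}M&0\\0&0\end{pmatrix},\quad\begin{pmatrix}M^\dagger&0\\0&0\end{pmatrix}.$$
Let $J_1,J_2$ be the projectors onto the two summands.

An $N$-step *Gram procedure* starts with the list of vectors $J_1g_i,J_2g_i$ for $1\le i\le N$, where the $g_i\in\mathbb R^{n+m}$ are independent standard Gaussians. At each step it applies one letter to a linear combination of the list and appends the result. Its choices and its output may depend only on the inner products of the listed vectors and on independent randomness.

The following is a two-space form of the simulation argument of Chewi et al. [3]. See also [4], and Shamir's version presented in [2, Section 6]. It will matter that the simulation uses only $N$ products.

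**Lemma 4.1.** *Let $m,n\ge2N$. For every $N$-query algorithm there is an $N$-step Gram procedure with the following property. For each pair $\{A_0,L_0\}$, its output has the same law as the output of the algorithm on $\{UA_0V^\top,L_0V^\top\}$, where $U,V$ are independent Haar orthogonal matrices.*

**Proof.** We sample $U$ and $V$ only as they are needed. For each of them, the procedure keeps an orthonormal family of linear combinations of the list, together with explicit images of these vectors under that matrix.

Suppose that the $i$th query asks for $UA_0V^\top v$. The other three types are handled in the same way. Let $v'$ be the part of $v$ orthogonal to the known images under $V$. If $v'\ne0$, orthonormalize $J_1g_i$ against the family for $V$, add the result to that family, and declare its image to be $v'/\|v'\|_2$.

Now $V^\top v$ is a known combination of the list, and we append $y=A_0V^\top v$. If $y$ has a nonzero part orthogonal to the family for $U$, normalize that part and add it to the family. Draw its image uniformly from the unit vectors orthogonal to the known images under $U$. The answer $Uy$ is then known. All the coefficients used are determined by inner products.

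Conditionally on its values on a subspace, a Haar orthogonal matrix is a Haar isometry between the two orthogonal complements. Each new image or preimage is therefore uniform on the corresponding sphere, which is how we sampled it. Induction over the queries completes the proof. $\square$

Let $\mathcal W$ be the space of formal linear combinations of words in the letters and $J_1,J_2$ that contain at most $2N$ letters. It is closed under transposition. Every inner product seen by a Gram procedure is a sum of terms $g_i^\top Wg_k$ with $W\in\mathcal W$.

### 4.2 Elementary pairs and a sign symmetry

Our hard pairs are direct sums of four kinds of blocks.

- $\mathsf B(x,y)$ has $A=(-x,\ y)/\sqrt2$ and $L=(x,\ y)/\sqrt2$. Thus $M=\operatorname{diag}(x^2,y^2)$ and $q_1=q_3=1$.
- $\mathsf I$ is the scalar pair $A=1$, $L=0$.
- $\mathsf C$ adds a zero column and no row to $A$, with $L=1$. It contributes one to $q_3$.
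- $\mathsf R$ adds a zero row and no column to $A$.

For $W\in\mathcal W$, write $W(\mathsf b)$ for its value on a block $\mathsf b$. In the four cases this is a matrix of order $3$, $2$, $1$ and $1$. For $z\ge4$, choose $\xi\ge1$ with $z=(\xi+\xi^{-1})^2$. The *four blocks over $z$* are $\mathsf B(\xi^{\pm1},\xi^{\pm1})$, with the two signs chosen independently. We keep them as four separately labelled blocks when $\xi=1$.

**Lemma 4.2.** *For $W\in\mathcal W$, the function*
$$p_W(z)=\frac14\sum_{\mathsf b\text{ over }z}W(\mathsf b)_{12}$$
*is a polynomial of degree at most $2N$. It satisfies*
$$p_W(0)=0,\qquad W(\mathsf C)=W(\mathsf I)_{11}+2p_W(4).\tag{4.1}$$

**Proof.** Replacing $x$ by $-x$ conjugates each letter of $\mathsf B(x,y)$ by $\operatorname{diag}(-1,1,1)$, which commutes with $J_1$ and $J_2$. Hence the Laurent polynomial $W(\mathsf B(x,y))_{12}$ is odd in $x$. Likewise it is odd in $y$.

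It follows that $p_W$ is a linear combination of products $(\xi^j+\xi^{-j})(\xi^k+\xi^{-k})$ with $j,k$ odd. Each factor is an odd polynomial in $\xi+\xi^{-1}$, so the product is a polynomial in $z$ that vanishes at $0$. The entries of the letters are $O(\xi^2)$ as $\xi\to\infty$, which gives the degree bound.

In the basis $(1,1)^\top/\sqrt2$, $(-1,1)^\top/\sqrt2$, the block $\mathsf B(1,1)$ becomes $\mathsf C\oplus\mathsf I$. Therefore $p_W(4)=W(\mathsf B(1,1))_{12}=\frac12\big(W(\mathsf C)-W(\mathsf I)_{11}\big)$. $\square$

Thus a word that separates a zero generalized singular value from an infinite one yields a polynomial that changes between $z=0$ and $z=4$. Its values on the long interval $[4,\kappa]$ will act as noise.

A degree bound for single entries would allow each of the $N$ starting vectors to receive $N$ products. The next lemma records that they share $N$ products in total.

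Fix the choices made by a Gram procedure, and let $y_1,\dots,y_{3N}$ be its final list. For a symmetric matrix $\Gamma$ of order $3N$, expand
$$\sum_{a,b}\Gamma_{ab}\,y_a^\top y_b=\sum_{i,k=1}^Ng_i^\top W_{ik}g_k,\qquad W_{ik}\in\mathcal W,\quad W_{ki}=W_{ik}^\top.\tag{4.2}$$
Let $B(\mathsf b)$ be the symmetric block matrix $(W_{ik}(\mathsf b))_{i,k}$, and let $P(z)=(p_{W_{ik}}(z))_{i,k}$.

**Lemma 4.3.** *The $N\times N$ matrix polynomial $P$ satisfies $P(0)=0$, and all its minors, of every order, have degree at most $16N$. For $z\ge4$,*
$$\sum_{\mathsf b\text{ over }z}\|B(\mathsf b)\|_F^2\ge4\|P(z)\|_F^2.\tag{4.3}$$

**Proof.** Lemma 4.2 gives $P(0)=0$. The matrix $P(z)$ is the average of four matrices, each a submatrix of one $B(\mathsf b)$. This gives (4.3).

On a block $\mathsf b$ over $z$, let $Y$ be the matrix taking the stacked vectors $g_i$ to the stacked list. Then $B(\mathsf b)=Y^\top(\Gamma\otimes I_3)Y$. The matrix $Y$ is a product of a constant matrix and $N$ matrices of the form
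$$\begin{pmatrix}I\\ X(h^\top\otimes I_3)\end{pmatrix},$$
where $X$ is a letter and $h$ is a constant vector. Each such matrix has at most two nonconstant rows, whose entries are $O(\xi^2)$. Its minors are therefore $O(\xi^4)$.

By the Cauchy–Binet formula, the minors of $Y$ are $O(\xi^{4N})$ and those of $B(\mathsf b)$ are $O(\xi^{8N})$. A minor of a sum of four matrices is a signed sum of products of four minors, one from each matrix and possibly empty. Hence the minors of $P$ are $O(\xi^{32N})=O(z^{16N})$. $\square$

### 4.3 A trace inequality

Put $\psi(t)=\min\{t^2,\sqrt t\}$. The two branches of $\psi$ produce the two regimes of Theorem 2.1.

**Theorem 4.1.** *Let $\kappa\ge1$, and let $\nu\ge1$ and $d\ge2\nu$ be integers. There are at most $d+1$ nodes $z_j\in[4,\max\{4,\kappa\}]$, with positive weights $\mu_j$ summing to one, such that*
$$|\operatorname{tr}P(4)|\le200\,\psi(d/\sqrt\kappa)\Big(\sum_j\mu_j\|P(z_j)\|_F^2\Big)^{1/2}\tag{4.4}$$
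*for every real $\nu\times\nu$ matrix polynomial $P$ with $P(0)=0$ whose minors all have degree at most $d$.*

We use the Bernstein–Walsh inequality in its harmonic measure form; see [12, Chapters 4 and 5]. If $4<a<\kappa$, there is a probability measure $\omega$ on $[a,\kappa]$ such that every nonzero polynomial $f$ satisfies
$$\log|f(4)|\le\int\log|f|\,d\omega+(\deg f)\log\frac{\sqrt\kappa+\sqrt a}{\sqrt\kappa-\sqrt a}.\tag{4.5}$$
Here $\omega$ is harmonic measure seen from $4$. The last logarithm is the value at $0$ of the Green function with pole at infinity, which exceeds its value at $4$.

**Proof of Theorem 4.1.** Let $t=d/\sqrt\kappa$, and let $\sigma_1\ge\dots\ge\sigma_\nu$ be the singular values of $P(4)$. We claim that for each $k\le\nu$ there is a probability measure $\omega_k$, independent of $P$, with
$$\sigma_k\le\frac{e^3}{\sqrt k}\min\Big\{1,\frac{4t^2}{k^2}\Big\}\Big(\int\|P\|_F^2\,d\omega_k\Big)^{1/2}.\tag{4.6}$$
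Set $a=k^2/t^2$. If $a\le4$, take the point mass at $4$ and use $\sigma_k\le\|P(4)\|_F/\sqrt k$.

Otherwise $4<a\le\kappa/4$, and we take the measure in (4.5). We may assume that $\sigma_k>0$. Let $U_k,V_k$ contain the first $k$ left and right singular vectors of $P(4)$, and put
$$f(z)=\det\big(U_k^\top P(z)V_k/z\big).$$
This is a polynomial because $P(0)=0$. By Cauchy–Binet its degree is at most $d$. We have $|f(4)|\ge(\sigma_k/4)^k$. For $z\in[a,\kappa]$, the arithmetic–geometric mean inequality gives
$$|f(z)|\le\Big(\frac{\|P(z)\|_F}{a\sqrt k}\Big)^k.$$
Since $\sqrt{a/\kappa}=k/d\le1/2$, the last term in (4.5) is at most $d\cdot3k/d=3k$. Dividing (4.5) by $k$ and applying Jensen's inequality proves (4.6).

Now let $k$ run over the powers of two not exceeding $\nu$. Put $\theta_k=\sqrt k\min\{1,4t^2/k^2\}$ and $\theta_*=\sum_k\theta_k$. Summing a geometric series gives $\theta_*\le7t^2$. Splitting the sum at $k=2t$ gives $\theta_*\le8\sqrt t$. Thus $\theta_*\le8\psi(t)$.

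Let $\mu=\theta_*^{-1}\sum_k\theta_k\omega_k$. By (4.6) and the Cauchy–Schwarz inequality,
$$|\operatorname{tr}P(4)|\le\sum_{i=1}^\nu\sigma_i\le\sum_kk\sigma_k\le e^3\theta_*\Big(\int\|P\|_F^2\,d\mu\Big)^{1/2},$$
and $8e^3<200$. Finally, $\|P\|_F^2$ is a polynomial of degree at most $2d$. If $\mu$ has more than $d+1$ support points, replace it by its $(d+1)$-point Gauss quadrature rule. $\square$

## 5 Lower bounds for trace and nullity estimation

### 5.1 Two pairs with different nullities

Write $\operatorname{Wish}(\nu,D)$ for the law of $\sum_{i=1}^Dh_ih_i^\top$, where the $h_i\in\mathbb R^\nu$ are independent standard Gaussians. Write $d_{\rm TV}$ for total variation distance. As in [3], repeated blocks will turn the observed inner products into linear functions of Wishart matrices. We need two standard estimates.

**Lemma 5.1.** *Let $Z_b\sim\operatorname{Wish}(\nu_b,D_b)$ be finitely many independent matrices with $D_b\ge2\nu_b+6$. For fixed symmetric matrices $E_b$,*
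$$d_{\rm TV}\big((Z_b)_b,(Z_b+E_b)_b\big)\le\Big(\sum_b\|E_b\|_F^2/D_b\Big)^{1/2}.$$

**Proof.** The Wishart density, extended by zero outside the positive definite cone, is continuously differentiable. Its logarithmic derivative in the direction $E$ is $\frac12(D-\nu-1)\operatorname{tr}(Z^{-1}E)-\frac12\operatorname{tr}E$. By the inverse Wishart moment formulas [14], this has mean zero and variance
$$\frac{(\operatorname{tr}E)^2+(D-\nu-1)\|E\|_F^2}{2(D-\nu)(D-\nu-3)}\le\frac{2\|E\|_F^2}{D}.$$
These variances add over $b$. Integrating along the translation bounds the distance by half the mean absolute logarithmic derivative of the joint density. Cauchy–Schwarz finishes the proof. $\square$

**Lemma 5.2.** *A randomized observer adaptively chooses a bounded number of vectors $v_i$ and sees $\langle v_i,X\rangle$. Suppose that the projection of a fixed vector $h$ onto $\operatorname{span}\{v_i\}$ always has norm at most $\eta$. Then the laws of the observer's output under $X\sim N(0,I)$ and $X\sim N(h,I)$ are within $\eta/2$ in total variation.*

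**Proof.** Orthonormalize the $v_i$ in the order chosen, discarding dependent ones. Given the past, the next observation has law $N(0,1)$ or $N(\langle v_i,h\rangle,1)$. By the chain rule, the Kullback–Leibler divergence is $\frac12\mathbb E\sum_i\langle v_i,h\rangle^2\le\eta^2/2$. Apply Pinsker's inequality. $\square$

Fix $N\ge1$ and nodes $z_j\in[4,\max\{4,\kappa\}]$. Suppose that real numbers $\ell_j$ satisfy
$$f(4)=\sum_j\ell_jf(z_j)\quad\text{for all polynomials $f$ with $\deg f\le2N$ and $f(0)=0$.}\tag{5.1}$$
Choose positive integers $D_j$, $D'$ and $\Delta$. The *base pair* consists of $D_j$ copies of each of the four blocks over $z_j$, for every $j$, together with $D'$ copies each of $\mathsf I$ and $\mathsf R$. We extend it in two ways.

- *Pair 0* has $\Delta$ further copies of $\mathsf I$.
- *Pair 1* has $\Delta$ copies of $\mathsf C$ and $\Delta$ further copies of $\mathsf R$.

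Pad $L$ with zero rows so that $p=n$. The two pairs have the same dimensions, are regular, belong to $\mathcal C_\kappa$ and have $q_2=0$. Their values of $q_3$ are $q=4\sum_jD_j$ and $q+\Delta$.

On any such direct sum,
$$g_i^\top Wg_k=\sum_{\mathsf b}\big\langle W(\mathsf b),Z_{\mathsf b}[i,k]\big\rangle_F,\tag{5.2}$$
where $Z_{\mathsf b}[i,k]$ is the sum, over the copies of $\mathsf b$, of the outer products of the corresponding parts of $g_i$ and $g_k$. The block matrices $Z_{\mathsf b}=(Z_{\mathsf b}[i,k])_{i,k}$ are independent Wishart matrices. For $\mathsf b$ over $z_j$, the law is $\operatorname{Wish}(3N,D_j)$.

Formula (5.2) lets us run a Gram procedure on any tuple of symmetric matrices. If the resulting inner products are inconsistent, we let it continue with zero coefficients and output $0$.

**Proposition 5.1.** *Fix the $D_j$ and $\Delta$. Suppose that, in all dimensions, some $N$-query algorithm distinguishes $q_3=q$ from $q_3=q+\Delta$ with probability at least $2/3$ on regular pairs in $\mathcal C_\kappa$ with $q_2=0$. Let $(Z_{\mathsf b})$ be the Wishart matrices of the base pair, and let $S\sim\operatorname{Wish}(N,\Delta)$ be independent of them. Put*
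$$E_{\mathsf b}=\frac{\ell_j}{4}\,S\otimes(e_1e_2^\top+e_2e_1^\top)\quad\text{for $\mathsf b$ over $z_j$},\qquad E_{\mathsf I}=0,\quad E_{\mathsf R}=0.\tag{5.3}$$
*For $D'$ large enough, there is an $N$-step Gram procedure whose output laws on $(Z_{\mathsf b})$ and on $(Z_{\mathsf b}+E_{\mathsf b})$ are at least $1/4$ apart in total variation.*

**Proof.** Orthogonal changes of basis preserve the class and the value of $q_3$. Lemma 4.1 therefore gives a Gram procedure whose output laws on Pairs 0 and 1 are at least $1/3$ apart.

For Pair 0, the extra blocks add an independent $\operatorname{Wish}(2N,\Delta)$ matrix to $Z_{\mathsf I}$. For Pair 1, the extra rows add an independent $\operatorname{Wish}(N,\Delta)$ matrix to $Z_{\mathsf R}$, and the copies of $\mathsf C$ add $W(\mathsf C)S_{ik}$ to (5.2).

Apply (4.1) and (5.1) to $W$ and to $W^\top$, and average. This gives
$$W(\mathsf C)=W(\mathsf I)_{11}+\sum_j\frac{\ell_j}4\sum_{\mathsf b\text{ over }z_j}\big(W(\mathsf b)_{12}+W(\mathsf b)_{21}\big).$$
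So the copies of $\mathsf C$ have exactly the same effect as adding $S\otimes e_1e_1^\top$ to $Z_{\mathsf I}$ and making the shifts (5.3).

The laws of the shifts of $Z_{\mathsf I}$ and $Z_{\mathsf R}$ do not depend on $D'$. By Lemma 5.1, applied conditionally on all the shifts, removing these particular shifts changes each output law by $O(D'^{-1/2})$. Choose $D'$ so that the two changes total at most $1/12$. $\square$

### 5.2 Proofs of the lower bounds

An algorithm without queries cannot distinguish two pairs of equal dimensions. We may therefore assume that $N\ge1$.

**Proof of the lower bound in Theorem 2.1.** Suppose that $N$ queries suffice. Take $z_j,\mu_j$ from Theorem 4.1 with $\nu=N$ and $d=16N$. Applying (4.4) to $P=f\,e_1e_1^\top$ shows that a polynomial $f$ as in (5.1) which vanishes at all the nodes also vanishes at $4$. Hence numbers $\ell_j$ satisfying (5.1) exist.

Let $D_j=\lceil\mu_jD\rceil$ and $\Delta=\lceil3\lambda\sqrt q\,\rceil$. We will take $D$ large, with $N$, $\kappa$ and $\lambda$ fixed. Since $q\sim4D$, for large $D$ we have
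$$\Delta\le7\lambda\sqrt D,\qquad q+\lambda\sqrt q<q+\Delta-\lambda\sqrt{q+\Delta}.$$
An estimate satisfying (2.3) therefore distinguishes the two values of $q_3$, and Proposition 5.1 applies. We regard $Z_{\mathsf I}$ and $Z_{\mathsf R}$ as part of the internal randomness of the resulting procedure.

For $\mathsf b$ over $z_j$, set $X_{\mathsf b}=(Z_{\mathsf b}-D_jI)/\sqrt{2D_j}$. The number and order of these matrices are fixed. As $D\to\infty$, the tuple $X=(X_{\mathsf b})$ converges in total variation to a standard Gaussian on tuples of symmetric matrices with the Frobenius inner product. This is the fixed-order case of the Gaussian approximation of Wishart matrices in [1].

The shifts (5.3) move $X_{\mathsf b}$ by $E_{\mathsf b}/\sqrt{2D_j}$, whose mean is
$$h_{\mathsf b}=\frac{\Delta\ell_j}{4\sqrt{2D_j}}\,I_N\otimes(e_1e_2^\top+e_2e_1^\top).$$
The deviation from this mean tends to zero in mean square, since $\mathbb E\|S-\Delta I\|_F^2=N(N+1)\Delta=o(D)$. It is also independent of $X$. The shifted tuple is thus within $o(1)$ of $N(h,I)$ in total variation. These approximations do not involve the procedure. For large $D$, its output laws under $X\sim N(0,I)$ and $X\sim N(h,I)$ are consequently at least $1/5$ apart.

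We now bound this distance from above. By (5.2), each observed inner product is a known constant plus a linear functional of $X$. For any run of the procedure, the span of these functionals consists of the tuples
$$v=\big(\sqrt{2D_j}\,B(\mathsf b)\big)_{\mathsf b}$$
obtained from (4.2) as $\Gamma$ varies. The diagonal blocks of $B(\mathsf b)$ are symmetric, and (5.1) applies to $\operatorname{tr}P$ by Lemma 4.2. Hence
$$\langle v,h\rangle=2\Delta\sum_j\ell_j\operatorname{tr}P(z_j)=2\Delta\operatorname{tr}P(4).$$
By (4.3),
$$\|v\|^2\ge8D\sum_j\mu_j\|P(z_j)\|_F^2.$$
Lemma 4.3 allows us to apply Theorem 4.1 to $P$, whatever choices the procedure has made. We obtain
$$|\langle v,h\rangle|\le\frac{400\Delta}{\sqrt{8D}}\,\psi(16N/\sqrt\kappa)\,\|v\|\le1000\,\lambda\,\psi(16N/\sqrt\kappa)\,\|v\|.$$
Lemma 5.2 now gives $1/5\le500\,\lambda\,\psi(16N/\sqrt\kappa)$. By the definition of $\psi$,
$$N\ge\frac{\sqrt\kappa}{16}\max\big\{(2500\lambda)^{-2},(2500\lambda)^{-1/2}\big\}.\qquad\square$$

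A relative error bound requires $\Delta$ to be comparable with $q$, so the multiplicities can no longer tend to infinity. We use Lemma 5.1 in place of the Gaussian limit.

**Proof of the lower bound in Theorem 2.2.** Suppose that $N$ queries suffice. Apply Theorem 4.1 with $\nu=1$ and $d=2N$, obtaining at most $2N+1$ nodes. By (4.4) and the Riesz representation theorem, (5.1) holds with coefficients satisfying
$$\sum_j\ell_j^2/\mu_j\le(800N^2/\kappa)^2.$$

Take $D_j=\lceil\mu_jN^2\rceil+12N$ and $\Delta=4q$. Then $q\le160N^2$, and $D_j\ge6N+6$ as Lemma 5.1 requires. An estimate within a factor of two distinguishes $q$ from $5q$, so Proposition 5.1 applies. From (5.3),
$$\sum_j\sum_{\mathsf b\text{ over }z_j}\frac{\|E_{\mathsf b}\|_F^2}{D_j}=\frac{\|S\|_F^2}2\sum_j\frac{\ell_j^2}{D_j}\le\frac{\|S\|_F^2}{2}\Big(\frac{800N}{\kappa}\Big)^2.$$
Also $\mathbb E\|S\|_F^2=N\Delta(\Delta+N+1)\le2N\Delta^2$. Applying Lemma 5.1 conditionally on $S$ gives
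$$\frac14\le\frac{800N^{3/2}\Delta}\kappa\le\frac{512000\,N^{7/2}}\kappa.$$
Hence $N\ge c\,\kappa^{2/7}$. $\square$

### 5.3 Stronger queries and Gaussian sampling

Contour integral methods for eigenvalue counts use shifted solves to approximate a spectral projector. Neither operation removes the obstruction.

**Corollary 5.1.** *The lower bounds of Theorems 2.1 and 2.2 remain valid, with smaller absolute constants, if a query may also apply $(A^\top A-\zeta M)^{-1}$ for any $\zeta\in\mathbb C\setminus\{0,1\}$, or $f(M^{-1}A^\top A)$ or its transpose for any function $f$.*

**Proof.** The hard pairs are regular with $q_2=0$, so $\Pi=M^{-1}A^\top A$ is idempotent. Therefore
$$f(\Pi)=f(0)I+(f(1)-f(0))\Pi,\qquad (A^\top A-\zeta M)^{-1}=(\Pi-\zeta I)^{-1}M^{-1}.$$
Each new query can be answered with a bounded number of the queries (2.2). $\square$

Theorem 2.1 also bounds the cost of generating the random vectors that a factor of $M$ would supply.

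**Corollary 5.2.** *There are absolute constants $c,\kappa_0>0$ with the following property for $\kappa\ge\kappa_0$. Suppose that, in every dimension and for every positive definite $M$ with spectrum in $[\kappa^{-1},\kappa]$, an algorithm uses at most $N$ products and solves with $M$ to output $K$ vectors. If their joint law is always within $1/12$ in total variation of $K$ independent $N(0,M)$ vectors, then $N\ge cK\sqrt\kappa$.*

**Proof.** For a regular pair and $y\sim N(0,M)$, the number $y^\top M^{-1}L^\top LM^{-1}y$ has the law of $g^\top Gg$ and costs four queries. The mean of $K$ exact samples is within $\sqrt{8/K}\,\varphi$ of $\tau$ with probability at least $3/4$. With the approximate samples, the probability is at least $2/3$. Theorem 2.1 gives $N+4K\ge c'K\sqrt\kappa$ for an absolute constant $c'>0$, and the claim follows for large $\kappa$. $\square$

## 6 Conclusion and outlook

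Either SVE in Li's characterization determines all the generalized singular values, but the two are not interchangeable in cost. In the worst case over $\mathcal C_\kappa$, estimating $\operatorname{tr}(\mathcal L^*\mathcal L)$ to the accuracy of one or more Girard–Hutchinson samples is more expensive by a factor of order $\sqrt\kappa$ when only the operations of the gGKB of $\mathcal A$ are used. This is the fourth root of the bound $\kappa^2$ on the condition number of $M$. It limits how far algorithms for the SVD can be transferred to a weighted inner product at unchanged cost, even with exact solves and exact spectral projectors.

Three questions remain. The exponents $2/7$ and $2/5$ in Theorem 2.2 do not match. The lower bound of Theorem 2.1 uses large pairs with $q_1$ much larger than $q_3$, and we have not determined the smallest dimensions for which it holds. Finally, the estimator of Section 3 has been analyzed only in exact arithmetic, and its behavior with inexact inner solves is open.
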